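\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Safe}{\mathbb{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}

\title{Safe Deterministic Policy Gradients for MPC-Based Policies: Identifiability and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurately the deterministic policy gradient can be estimated when every applied input must lie in a state-dependent safe set. Existing results for Model Predictive Control (MPC) policies are asymptotic, and they either modify the policy or forbid parameters in the constraints. For arbitrary compact safe sets, we characterize the minimax error after $n$ interactions, up to a factor depending only on the discount and on the number of parameters. A compatible critic with finitely supported exploration attains this error. We deduce a necessary and sufficient condition for the gradient to be identifiable, which nonlinear MPC meets under a constraint qualification, even if its constraints are parametrized. For linear MPC and action-value functions of smoothness $\beta>1$ in the input, the worst-case error is of order $n^{-\min\{(\beta-1)/(2\beta),\,1/3\}}$. The cap $1/3$ is caused by safety. It disappears for almost all parameter values if only the linear term of the cost is parametrized. Critics that are affine in the input are limited to $n^{-1/4}$ at an active constraint.
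\end{abstract}

\section{Introduction}

Reinforcement Learning (RL) tunes a controller from observed transitions and costs. For continuous inputs, a standard tool is the deterministic policy gradient \cite{Silver}. It is estimated by perturbing the inputs of the policy and fitting a compatible critic to the resulting costs. If the policy is delivered by a Model Predictive Control (MPC) scheme, hard constraints define a set of safe inputs at each state, and the perturbed inputs must remain in that set. The policy often lies on the boundary of the set, and the set can shrink to a point near the edge of the feasible states.

Gros and Zanon \cite{GZ} showed that this restriction distorts the mean and covariance of the exploration, and they corrected the critic accordingly; see also \cite{GZ21}. Their main result \cite[Prop.~1]{GZ} states that the corrected estimate, formed with exact expectations, tends to the policy gradient as the exploration vanishes. They apply it to an interior-point relaxation of the MPC policy. For the unrelaxed policy, they require that neither the model nor the constraints depend on the parameters \cite[Prop.~3]{GZ}, and they note that the estimate can otherwise be wrong. Kordabad, Esfahani and Gros \cite{KEG} tighten the constraints to make room for a nearly isotropic exploration, and prove a similar limit for the tightened policy. The results of \cite{GZ,KEG} give no error bound for finite data and do not say which accuracy is possible. A quadratic compatible critic was introduced in \cite{KBG} for a different purpose, namely quasi-Newton steps.

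Rates are known in settings without state-dependent constraints. Higher-order differences estimate the gradient of one $\beta$-smooth noisy function with error $n^{-(\beta-1)/(2\beta)}$, a technique that goes back to \cite{Fabian,PT}; see \cite{Lam} for minimax properties of finite differences. Kallus and Uehara \cite{KU} estimate the deterministic policy gradient from logged data with error $n^{-2/7}$ for $\beta=3$. They assume that the policy is interior to a fixed interval on which the logging density is bounded below.

In this paper, we replace the limit of \cite{GZ} by finite-sample upper and lower bounds that match in the sample size. Our main result, Proposition~\ref{P:main}, holds for arbitrary compact safe sets, and its lower bound covers all safe methods, including adaptive ones. It comes with a necessary and sufficient condition for consistent estimation, which removes the restriction on parametrized constraints without altering the policy. We then compute the rates for MPC. Active constraints alone do not slow the estimation, but thin safe sets do. For convex MPC they can cap the rate at $n^{-1/3}$, and this is the worst cap that can occur.

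Several ingredients are classical. Describing a minimax error by a modulus of continuity is the method of Donoho and Liu \cite{DL,Donoho}, used in \cite{Mou} for off-policy estimation with a given logging policy. Here the sampling rule is itself optimized, under constraints, which leads to a different modulus. Sampling in proportion to the weights of a linear estimator is Elfving's rule \cite{Elfving}. Discarding poorly explorable states is analogous to trimming under weak overlap \cite{KT}.

Section~\ref{S:back} fixes the setting. Section~\ref{S:explo} proves the main result and the identifiability condition. Section~\ref{S:opt} builds an explicit exploration and derives the rates for MPC. Section~\ref{S:impl} covers the implementation, shows that the rates are sharp, and proves the limitation of affine critics.

\section{Background}\label{S:back}

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\mathbf 1_j$ for the $j$th unit vector.

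\subsection{Markov Decision Processes and deterministic policy gradient}

Consider a Markov Decision Process (MDP) with states $s$, inputs $a\in\R^{n_a}$ and discount $\gamma\in(0,1)$, and set $H=1/(1-\gamma)$. Applying $a$ at $s$ produces a new state and a cost $\ell$ of mean $L(s,a)$. Let $\pi_\theta$ be a deterministic policy with parameters $\theta\in\R^p$ and expected discounted cost $J(\pi_\theta)$. We fix $\theta$ and write $\pi=\pi_\theta$. We denote by $Q$ the action-value function of $\pi$, and by
\[
\rho=(1-\gamma)\sum_{k\ge0}\gamma^k\,\mathrm{Law}(s_k)
\]
its discounted state distribution. The sensitivity $D(s)=\nabla_\theta\pi_\theta(s)\in\R^{p\times n_a}$ is assumed to exist $\rho$-almost everywhere, and is set to zero elsewhere. Its rows are $v_1(s)^\top,\dots,v_p(s)^\top$. The quantity to estimate is
\begin{equation}\label{eq:g}
g=\E_\rho\big[D(s)\,\nabla_aQ(s,\pi(s))\big].
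\end{equation}
It equals $(1-\gamma)\nabla_\theta J(\pi_\theta)$ whenever the deterministic policy gradient theorem \cite{Silver} applies. As in \cite{GZ}, we take this formula as the starting point. The argument $s$ is often omitted.

\subsection{Safe sets and optimization-based policies}

Each state $s$ in a Borel set $X$ of feasible states has a set $\Safe(s)$ of safe inputs, with $\pi(s)\in\Safe(s)$. The process starts in $X$, and safe inputs keep it there. Our main example is a nominal or robust MPC scheme. Once the predicted states and the non-anticipativity constraints are eliminated, it reads
\begin{equation}\label{eq:nlp}
u^\star(s,\theta)=\arg\min_u\ \Phi(s,u,\theta)\quad\text{s.t.}\quad h(s,u,\theta)\le0 .
\end{equation}
With $u_0$ denoting the first $n_a$ entries of $u$, the policy and the safe set are
\begin{equation}\label{eq:S}
\pi_\theta(s)=u_0^\star(s,\theta),\qquad \Safe(s)=\{u_0:\ h(s,u,\theta)\le0\}.
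\end{equation}
Hence, as in \cite{GZ}, exploration is confined to the inputs certified by the current scheme.

\subsection{Compatible critics}

Let $e=a-\pi(s)$ be an exploration with conditional mean $\eta_e$ and covariance $\Sigma_e$, indexed by a variance scale $\sigma$. The critic of \cite{GZ} is $w^\top DM(e-c)$, and their main result assumes that
\begin{equation}\label{eq:GZ}
(\eta_e-c)/\sigma\to0,\qquad M\Sigma_e/\sigma\to I\qquad\text{as }\sigma\to0 .
\end{equation}
With exact moments, this critic is $\hat A=w^\top\varphi$ with $\varphi=D\Sigma_e^{-1}(e-\eta_e)$, up to scaling. The gradient estimate is then $\E[D\nabla_a\hat A]=\E[\varphi\hat A]$.

We keep the last expression and allow any feature $\varphi(s,a)\in\R^p$. Given $N$ features $\varphi_i$ and estimates $y_i$ of $Q(s_i,a_i)$, we fit $w$ by least squares. By the normal equations, the gradient estimate is
\begin{equation}\label{eq:ghat}
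\hat g=\frac1N\sum_{i=1}^N\varphi_i\varphi_i^\top w=\frac1N\sum_{i=1}^N\varphi_iy_i .
\end{equation}

\section{Optimal safe exploration}\label{S:explo}

In this section the safe sets are arbitrary. They need not be convex or have interior points.

\subsection{The estimation problem}

Fix $\beta>1$, and let $m\ge1$ be the largest integer strictly below $\beta$. Let $\F$ be the set of $C^m$ functions $f:\R^{n_a}\to\R$ such that, in operator norm and for all $a,a'$,
\[
\|\nabla^kf(a)\|\le1\quad(1\le k\le m),\qquad \|\nabla^mf(a)-\nabla^mf(a')\|\le|a-a'|^{\beta-m}.
\]
This set is convex, symmetric and invariant under adding constants.

\begin{Assumption}\label{A}
We require the following.
\begin{enumerate}[label=\alph*.]
\item Each $\Safe(s)$ is compact, of diameter at most $1$. There are measurable maps $a^{(1)},a^{(2)},\dots$ whose values at $s$ form a dense subset of $\Safe(s)$.
\item The maps $\pi$ and $D$ are measurable, and $\E_\rho|D|<\infty$.
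\item Safe inputs produce costs with $|\ell|\le1$.
\item For each $s\in X$, some $f\in\F$ equals $Q(s,\cdot)$ on $\Safe(s)$ and satisfies $\nabla f(\pi(s))=\nabla_aQ(s,\pi(s))$.
\end{enumerate}
\end{Assumption}

\textit{Remark:} The bounds equal to $1$ are normalizations, obtained by rescaling inputs and costs. As in \cite{GZ}, no smoothness of $Q$ in the state is assumed. Assumption~\ref{A} is in force in all the propositions.

Given $\Safe,\pi,D,\gamma$ and $\rho$, let $\mathcal M$ be the class of MDPs that satisfy Assumption~\ref{A} and in which $\pi$ has discounted state distribution $\rho$. A \emph{safe method} proceeds in steps. At each step it either resets the system and observes an initial state, or applies an input $a\in\Safe(s)$ at the current state and observes the cost and the next state. It starts with a reset, may be randomized and adaptive, and finally stops and returns an estimate $\hat g$. The minimax error is
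\begin{equation}
\mathcal R_n=\inf\ \sup_{\mathcal M}\ \big(\E|\hat g-g|^2\big)^{1/2},
\end{equation}
where the infimum is over the safe methods that take at most $n$ steps in expectation on each MDP of $\mathcal M$. The method may depend on $\rho$. Section~\ref{S:tune} shows how to dispense with this knowledge.

Let $\K=\{f\in\F:f(0)=0\}$. By the Arzel\`a--Ascoli theorem, $\K$ is compact and metrizable for the locally uniform convergence of $f$ and $\nabla f$. Write $\osc_sf=\max_{\Safe(s)}f-\min_{\Safe(s)}f$, and note that $\osc_sf\le1$ on $\F$. We define the \emph{safe modulus}
\begin{equation}\label{eq:Omega}
\Omega(\varepsilon)=\sup\Big\{\big|\E_\rho[D(s)\nabla f_s(\pi(s))]\big|\ :\ \E_\rho[(\osc_sf_s)^2]\le\varepsilon^2\Big\},
\end{equation}
where $s\mapsto f_s\in\K$ ranges over measurable maps. It is the largest gradient that an action-value function can produce while varying little on the safe sets. The modulus is nondecreasing, and replacing $f_s$ by $f_s/t$ gives
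\begin{equation}\label{eq:scale}
\Omega(t\varepsilon)\le t\,\Omega(\varepsilon),\qquad t\ge1 .
\end{equation}

We use the following selection theorem \cite[Cor.~18.8, Thm.~18.19]{AB}. Let $F_1,F_2:X\times\K\to\R$ be measurable in $s$ and continuous in $f$, and let $\{f:F_2(s,f)=0\}$ be nonempty for each $s$. Then $F_1(s,\cdot)$ has a maximizer over this set that is measurable in $s$. Both $\osc_sf$ and $v_j(s)^\top\nabla f(\pi(s))$ are measurable in $s$ and continuous in $f$.

\subsection{A compatible critic with finitely supported exploration}

A \emph{stencil} $\nu$ at $s$ is a finite set of points $a_i\in\Safe(s)$ with nonzero weights $\nu_i\in\R^p$ that sum to zero. We write
\[
\nu[f]=\sum_i\nu_if(a_i),\qquad\|\nu\|=\sum_i|\nu_i|,\qquad
b(s,\nu)=\sup_{f\in\K}\big|D\nabla f(\pi)-\nu[f]\big| .
\]
Since the weights sum to zero, the supremum is the same over $\F$. Repeated points are merged by adding their weights, which does not increase $\|\nu\|$.

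A stencil defines a safe exploration and a feature: apply $a_i$ with probability $|\nu_i|/\|\nu\|$, and set $\varphi=\|\nu\|\,\nu_i/|\nu_i|$. For the empty stencil, apply $\pi(s)$ and set $\varphi=0$. In both cases,
\begin{equation}\label{eq:feature}
\E[\varphi f(a)\mid s]=\nu[f],\qquad\E[\varphi\mid s]=0,\qquad|\varphi|=\|\nu\| .
\end{equation}
In particular, subtracting a value-function baseline from $y_i$ would not change the mean of \eqref{eq:ghat}.

Data are collected in independent episodes with geometric horizons, a standard device \cite{AKLM}. Draw $T,T'$ independently with $\mathbb P[T=k]=\mathbb P[T'=k]=(1-\gamma)\gamma^k$, $k\ge0$. Reset the system and follow $\pi$ up to $s=s_T$. Apply an input $a$ drawn from the stencil $\nu(s)$, follow $\pi$ for $T'$ more steps, and record $y=H\ell_{T+T'}$. Then
\begin{equation}\label{eq:episode}
s\sim\rho,\qquad\E[y\mid s,a]=Q(s,a),\qquad|y|\le H .
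\end{equation}
An episode takes $\E[T+T'+2]=2H$ steps on average.

\begin{Proposition}\label{P:error}
Let $\nu(s)$ be a measurable choice of stencils with $\E_\rho\|\nu\|^2<\infty$. For $N$ episodes, the estimate \eqref{eq:ghat} satisfies $|\E\hat g-g|\le\E_\rho[b(s,\nu)]$ and, for all $\lambda>0$,
\begin{equation}\label{eq:error}
\big(\E|\hat g-g|^2\big)^{1/2}\le\E_\rho\big[b(s,\nu)+\lambda\|\nu\|^2\big]+\frac{H^2}{4N\lambda}.
\end{equation}
\end{Proposition}

\begin{IEEEproof}
By \eqref{eq:feature} and \eqref{eq:episode}, $\E[\varphi y\mid s]=\nu[Q(s,\cdot)]$. By Assumption~\ref{A}d, this vector is within $b(s,\nu)$ of $D\nabla_aQ(s,\pi)$, which bounds the bias. The standard deviation of $\hat g$ is at most $H(\E_\rho\|\nu\|^2/N)^{1/2}\le\lambda\E_\rho\|\nu\|^2+H^2/(4N\lambda)$.
\end{IEEEproof}

\textit{Remark:} The bound on the costs enters only through $\E[y^2\mid s,a]\le H^2$. Suppose instead that this moment is at most $B(s)^2H^2$ and that Assumption~\ref{A}d holds for $Q/B(s)$, with a known function $B>0$. The upper bounds of this paper then apply to $y/B$ and $BD$. This covers polynomial growth in the state.

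\textit{Remark:} One can also explore along the whole trajectory and use exact expectations, as in \cite{GZ}. Let $|D|\le G$. We can assume $b\le G$, since the empty stencil achieves this. At each time, with probability $\chi$, use the stencil and the feature $\varphi/\chi$; otherwise apply $\pi$ with a zero feature. Given $s$, the product of the feature and $Q$ still has mean $\nu[Q(s,\cdot)]$, whose norm is at most $2G$. Coupling the trajectories until the first exploration shows that the discounted state distribution is within $\chi H$ of $\rho$ in total variation. The bias is thus at most $\E_\rho[b]+4GH\chi$, without any stability assumption.

\subsection{Choice of the exploration}

The bound \eqref{eq:error} can be minimized separately at each state. Define
\begin{equation}\label{eq:psi}
\psi_\lambda(s)=\inf_\nu\big\{b(s,\nu)+\lambda\|\nu\|^2\big\},\qquad\Psi(\lambda)=\E_\rho[\psi_\lambda].
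\end{equation}
The empty stencil gives $0\le\psi_\lambda\le|D|$. The objective is continuous in the points and in the zero-sum weights. The infimum can therefore be restricted to the countable list of stencils with rational weights on the points $a^{(k)}(s)$. For each of them the objective is measurable in $s$, because $\K$ is separable. Hence $\psi_\lambda$ is measurable. For $\zeta>0$, the first stencil in the list whose objective is below $\psi_\lambda(s)+\zeta$ is a measurable choice, which we call \emph{$\zeta$-optimal}. Letting $\zeta\to0$ in Proposition~\ref{P:error} gives, for $n\ge2H$,
\begin{equation}\label{eq:upper}
\mathcal R_n\le\inf_{\lambda>0}\Big\{\Psi(\lambda)+\frac{H^2}{4N\lambda}\Big\},\qquad N=\Big\lfloor\frac n{2H}\Big\rfloor\ge\frac n{4H}.
\end{equation}
A duality argument relates this bound to the safe modulus.

\begin{Proposition}\label{P:dual}
For all $\varepsilon>0$,
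\[
\inf_{\lambda>0}\Big\{\Psi(\lambda)+\frac{\varepsilon^2}{4\lambda}\Big\}\le2p\,\Omega(\varepsilon).
\]
\end{Proposition}

\begin{IEEEproof}
Fix $s$ and $j$. Let $\mu$ range over the vector space of stencils at $s$ with scalar weights, normed by $\|\mu\|$, and consider
\[
\mathcal L(\mu,f)=v_j^\top\nabla f(\pi)-\mu[f]+p\lambda\|\mu\|^2,\qquad f\in\K .
\]
This function is convex and continuous in $\mu$, and affine and continuous in $f$. The set $\K$ is convex and compact. Under these conditions, Sion's minimax theorem \cite{Sion} gives $\inf_\mu\max_f\mathcal L=\max_f\inf_\mu\mathcal L$.

Since $\K$ is symmetric, $\max_f\mathcal L=b_j(\mu)+p\lambda\|\mu\|^2$, where $b_j(\mu)=\max_{f\in\K}|v_j^\top\nabla f(\pi)-\mu[f]|$. The positive and negative weights of $\mu$ have the same mass, so the maximum of $\mu[f]$ over $\|\mu\|\le t$ is $(t/2)\osc_sf$. Minimizing $p\lambda t^2-(t/2)\osc_sf$ over $t\ge0$, we obtain
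\begin{equation}\label{eq:dual}
\inf_\mu\big\{b_j(\mu)+p\lambda\|\mu\|^2\big\}
=\max_{f\in\K}\Big\{v_j^\top\nabla f(\pi)-\frac{(\osc_sf)^2}{16p\lambda}\Big\}=:\psi_{\lambda,j}(s).
\end{equation}
Given scalar stencils $\mu_1,\dots,\mu_p$, the stencil $\nu=\sum_j\mathbf 1_j\mu_j$ satisfies $b(s,\nu)\le\sum_jb_j(\mu_j)$ and $\|\nu\|^2\le p\sum_j\|\mu_j\|^2$. Therefore
\begin{equation}\label{eq:sum}
\psi_\lambda\le\sum_{j=1}^p\psi_{\lambda,j}.
\end{equation}

Now let $f_s$ be a measurable maximizer in \eqref{eq:dual}, and put $x^2=\E_\rho[(\osc_sf_s)^2]$ with $x\ge0$. By \eqref{eq:Omega} and \eqref{eq:scale},
\[
\E_\rho[\psi_{\lambda,j}]\le\Omega(\varepsilon)\max\Big\{1,\frac x\varepsilon\Big\}-\frac{x^2}{16p\lambda}
\le\max\Big\{\Omega(\varepsilon),\ \frac{4p\lambda\,\Omega(\varepsilon)^2}{\varepsilon^2}\Big\}.
\]
If $\Omega(\varepsilon)>0$, take $\lambda=\varepsilon^2/(4p\,\Omega(\varepsilon))$. Then $\Psi(\lambda)\le p\,\Omega(\varepsilon)=\varepsilon^2/(4\lambda)$. If $\Omega(\varepsilon)=0$, then $\Psi\equiv0$, and we let $\lambda\to\infty$.
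\end{IEEEproof}

\subsection{The minimax error}

We can now state the main result.

\begin{Proposition}\label{P:main}
Under Assumption~\ref{A}, for every integer $n\ge2H$,
\begin{equation}\label{eq:main}
\frac1{28}\,\Omega(n^{-1/2})\ \le\ \mathcal R_n\ \le\ 4pH^{3/2}\,\Omega(n^{-1/2}).
\end{equation}
The estimate \eqref{eq:ghat} with $\zeta$-optimal stencils attains the upper bound up to an arbitrarily small additive term.
\end{Proposition}

\begin{IEEEproof}
For the upper bound, apply Proposition~\ref{P:dual} to \eqref{eq:upper} with $\varepsilon=H/\sqrt N\le2H^{3/2}n^{-1/2}$, and use \eqref{eq:scale}.

The lower bound uses Le Cam's two-point method \cite{Tsybakov}. Let $(f_s)$ be admissible in \eqref{eq:Omega} for $\varepsilon=n^{-1/2}$, and let $\Gamma=\E_\rho[D\nabla f_s(\pi)]$. We define two MDPs, labelled $+$ and $-$. In both, the initial state and every next state are drawn from $\rho$, independently of the past and of the current cost. The mean costs are
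\begin{equation}\label{eq:pair}
L^\pm(s,a)=\pm\frac1{14}\big(f_s(a)-f_s(\pi(s))\big).
\end{equation}
For safe inputs, $|L^\pm|\le\osc_sf_s/14\le1/14$, and we take $\ell\in\{-1,1\}$ with mean $L^\pm$. For other inputs we take $\ell=L^\pm$. The value function of $\pi$ is zero, so $Q^\pm=L^\pm$. Both MDPs belong to $\mathcal M$, and $g^\pm=\pm\Gamma/14$.

Consider a safe method with expected number of steps at most $n$, and continue it with resets after it stops. Let $P^\pm$ be the joint law of its internal randomness and its first $8n$ steps. The Kullback--Leibler divergence between two laws on $\{-1,1\}$ with means $z$ and $-z$ is $z\log\frac{1+z}{1-z}$, which is at most $3z^2$ for $|z|\le1/14$. A step taken at state $s$ thus contributes at most $3(\osc_sf_s)^2/196$, whichever safe input is chosen. Resets contribute nothing, and every visited state has law $\rho$. The chain rule gives
\[
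\mathrm{KL}(P^+\|P^-)\le8n\cdot\frac3{196\,n}<\frac18 .
\]
By Pinsker's inequality, $\mathrm{TV}(P^+,P^-)\le\sqrt{\mathrm{KL}/2}\le1/4$.

Let $E^\pm$ be the event that the method stops within $8n$ steps and $|\hat g-g^\pm|<|\Gamma|/14$. These events are disjoint, so $P^+[E^+]+P^-[E^-]\le5/4$. For one of the two signs, the corresponding probability is at most $5/8$. By Markov's inequality, the method exceeds $8n$ steps with probability at most $1/8$. For that sign, the error is therefore at least $|\Gamma|/14$ with probability at least $1/4$, and its root mean square is at least $|\Gamma|/28$. Taking the supremum over $(f_s)$ completes the proof.
\end{IEEEproof}

\textit{Remark:} The constants in \eqref{eq:main} do not depend on the safe sets, on $\rho$, on $\beta$, or on the state and input dimensions. Noisy costs are not essential to the lower bound. One can store $\ell$ in an additional state, initialized to a random sign, and charge it one step later. The stage cost is then known and deterministic, and $g^\pm$ is multiplied by $\gamma$.

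\subsection{Identifiability}

Conditions \eqref{eq:GZ} are sufficient for one particular estimator. The next condition is necessary and sufficient for the existence of any consistent one.

\begin{Proposition}\label{P:iff}
We have $\mathcal R_n\to0$ if and only if, for $\rho$-almost every $s$,
\begin{equation}\label{eq:ident}
D(s)\nabla f(\pi(s))=0\quad\text{for all }f\in\F\text{ that are constant on }\Safe(s).
\end{equation}
Otherwise, two MDPs in $\mathcal M$ have different gradients and give the same law to the observations of every safe method. Condition \eqref{eq:ident} holds at $s$ in each of the following cases.
\begin{enumerate}[label=\alph*.]
\item There are safe explorations $e$ such that, as $\sigma\to0$, $\Sigma_e/\sigma$ has an invertible limit and $\E|e|^4=O(\sigma^2)$.
\item $\pi_{\theta'}(s)\in\Safe(s)$ for all $\theta'$ near $\theta$.
\item The policy and the safe set are given by \eqref{eq:S}, $h$ is $C^1$ in $u$, and some direction $d$ satisfies $\nabla_uh_i^\top d<0$ at $u^\star$ for all active constraints $i$.
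\end{enumerate}
\end{Proposition}

\begin{IEEEproof}
Suppose that \eqref{eq:ident} holds at $s$. Fix $j$, let $\lambda_k\to0$, and let $f_k$ be the corresponding maximizers in \eqref{eq:dual}. As $\psi_{\lambda_k,j}\ge0$, we have $(\osc_sf_k)^2\le16p\lambda_k|v_j|\to0$. Every limit point of $(f_k)$ in the compact set $\K$ is thus constant on $\Safe(s)$. Hence $0\le\psi_{\lambda_k,j}\le v_j^\top\nabla f_k(\pi)\to0$. If this holds for almost every $s$, then \eqref{eq:sum} and dominated convergence give $\Psi(\lambda)\to0$ as $\lambda\to0$. By \eqref{eq:upper}, $\mathcal R_n\to0$.

Suppose that \eqref{eq:ident} fails on a set of positive probability. For some $j$, the nonnegative function $\max\{v_j^\top\nabla f(\pi):f\in\K,\ \osc_sf=0\}$ then has a positive mean. Insert a measurable maximizer in \eqref{eq:pair}. The two MDPs coincide on all safe inputs, while $\Gamma\ne0$. Hence $\mathcal R_n\ge|\Gamma|/14$ for all $n$.

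For the three cases, let $f\in\F$ be constant on $\Safe(s)$ and put $z=\nabla f(\pi)$. In case a, Taylor's formula gives $|z^\top e|\le|e|^{\beta'}$ with $\beta'=\min\{\beta,2\}>1$. Then $z^\top\Sigma_ez\le\E|e|^{2\beta'}=O(\sigma^{\beta'})=o(\sigma)$, so $z=0$. In case b, $f(\pi_{\theta'}(s))$ is constant in $\theta'$, and the chain rule gives $Dz=0$. In case c, the directions $d$ with the stated property form a nonempty open set. For each of them, $u^\star+td$ is feasible for small $t\ge0$, so $z^\top d_0=0$. The first blocks $d_0$ form an open set, so $z=0$.
\end{IEEEproof}

Case a describes the nondegenerate explorations used in \cite[Props.~1 and 2]{GZ}. Case b contains the setting of \cite[Prop.~3]{GZ}, where only the cost is parametrized. Case c is the Mangasarian--Fromovitz constraint qualification, which follows from linear independence of the active constraint gradients. It allows the model and the constraints to depend on $\theta$, which is the situation that \cite[Prop.~3]{GZ} excludes.

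\section{Optimization-based exploration and rates}\label{S:opt}

Problem \eqref{eq:psi} involves a supremum over a function class. We now give explicit stencils that avoid solving it.

\subsection{An explicit stencil}

We say that $\Safe(s)$ has \emph{width $\delta\ge0$ at reach $R$} if there are points $z_1,\dots,z_p$ such that the possibly degenerate triangles
\begin{equation}\label{eq:tri}
\operatorname{conv}\{\pi,\ z_j+\delta v_j,\ z_j-\delta v_j\},\qquad j=1,\dots,p,
\end{equation}
lie in $\Safe(s)$ and within distance $R$ of $\pi$. For $R=1$ the distance condition is automatic, and we simply say \emph{width $\delta$}. Contracting the triangles toward $\pi$ by a factor $r\in(0,1]$ gives width $r\delta$ at reach $rR$.

For $\delta>0$, we take central differences across each triangle and extrapolate them to the vertex $\pi$ by Richardson's method. With $c_k=(-1)^{k-1}\binom mk$, the points and weights are
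\begin{equation}\label{eq:stencil}
a_{jk}^\pm=\pi+\frac km\,(z_j-\pi\pm\delta v_j),\qquad
\nu_{jk}^\pm=\pm\frac{m\,c_k}{2k\delta}\,\mathbf 1_j,
\end{equation}
for $1\le j\le p$ and $1\le k\le m$. The bias of this stencil does not deteriorate as the triangles become thin.

\begin{Proposition}\label{P:stencil}
The stencil \eqref{eq:stencil} satisfies
\[
b(s,\nu)\le2^m|D|\,R^{\beta-1},\qquad\|\nu\|\le pm2^m/\delta .
\]
\end{Proposition}

\begin{IEEEproof}
The points lie in the triangles \eqref{eq:tri}, and the weights sum to zero. The second bound follows from $\sum_k|c_k|<2^m$. For the first one, fix $j$ and $f\in\F$. Put $x_\xi=z_j-\pi+\xi\delta v_j$, so that $|x_\xi|\le R$ for $\xi\in[-1,1]$, and define
\[
\Delta(t)=\frac12\int_{-1}^1v_j^\top\nabla f(\pi+tx_\xi)\,\mathrm d\xi .
\]
Then $\Delta(0)=v_j^\top\nabla f(\pi)$ and, for $t>0$,
\[
\Delta(t)=\frac{f(\pi+tx_1)-f(\pi+tx_{-1})}{2t\delta}.
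\]
The $j$th entry of $\nu[f]$ is thus $\sum_kc_k\Delta(k/m)$. Differentiating under the integral gives
\[
\Delta^{(m-1)}(t)=\frac12\int_{-1}^1\nabla^mf(\pi+tx_\xi)[v_j,x_\xi,\dots,x_\xi]\,\mathrm d\xi .
\]
Hence $|\Delta^{(m-1)}(t)-\Delta^{(m-1)}(0)|\le|v_j|R^{m-1}R^{\beta-m}$ on $[0,1]$. The Taylor polynomial $P$ of $\Delta$ at $0$, of degree at most $m-1$, therefore satisfies $|\Delta-P|\le|v_j|R^{\beta-1}$ on $[0,1]$. The $m$th finite difference of $P$ vanishes, that is, $\sum_kc_kP(k/m)=P(0)=\Delta(0)$. It follows that
\[
\Big|\sum_{k=1}^mc_k\Delta(k/m)-\Delta(0)\Big|\le2^m|v_j|R^{\beta-1}.
\]
Summing the squares over $j$ gives the claim.
\end{IEEEproof}

The size of the stencil is adapted to the state. Suppose that $\Safe(s)$ has width $\delta(s)$, and let $\kappa>0$. If $\delta(s)<\kappa$, we use the empty stencil. Otherwise we use \eqref{eq:stencil} on the triangles contracted by
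\begin{equation}\label{eq:r}
r(s)=\big(\kappa/\delta(s)\big)^{2/(\beta+1)}.
\end{equation}
In what follows we put $q=2(\beta-1)/(\beta+1)\in(0,2)$, so that $q/(q+2)=(\beta-1)/(2\beta)$. The constants $C$, and those hidden in $O(\cdot)$, do not depend on $s$, $\kappa$ or $n$.

\begin{Proposition}\label{P:rate}
Suppose that $|D|\le G$, and that $\Safe(s)$ has a measurable width $\delta(s)$ with $\rho(\delta<t)\le At^\alpha$ for all $t>0$, where $A,\alpha>0$. If $\alpha\ne q$, then
\begin{equation}\label{eq:rate}
\mathcal R_n=O\Big(n^{-\min\left\{\frac{\beta-1}{2\beta},\ \frac\alpha{\alpha+2}\right\}}\Big).
\end{equation}
If $\alpha=q$, the same holds with an additional factor $(\log n)^{2/(\alpha+2)}$.
\end{Proposition}

\begin{IEEEproof}
Take $\lambda=\kappa^2$ with $\kappa$ small. If $\delta<\kappa$, the empty stencil has $b\le G$. Otherwise, Proposition~\ref{P:stencil} and \eqref{eq:r} give
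\[
b+\lambda\|\nu\|^2\le2^mG\,r^{\beta-1}+\frac{(pm2^m)^2\kappa^2}{r^2\delta^2}=C\,(\kappa/\delta)^q .
\]
Hence $\psi_{\kappa^2}\le C\min\{1,(\kappa/\delta)^q\}$. For any exponent $k>0$,
\begin{equation}\label{eq:tail}
\E_\rho\min\{1,(\kappa/\delta)^k\}=\int_0^1\rho\big(\delta<\kappa t^{-1/k}\big)\,\mathrm dt
\le\int_0^1\min\{1,A\kappa^\alpha t^{-\alpha/k}\}\,\mathrm dt .
\end{equation}
Splitting the last integral at $t=\kappa^k$ shows that it is $O(\kappa^{\min\{\alpha,k\}})$ if $\alpha\ne k$, and $O(\kappa^\alpha\log(1/\kappa))$ if $\alpha=k$. We take $k=q$ and use \eqref{eq:upper}. The choice $\kappa=N^{-1/(2+\min\{\alpha,q\})}$ gives \eqref{eq:rate}. For $\alpha=q$, take $\kappa=(N\log N)^{-1/(2+\alpha)}$.
\end{IEEEproof}

Convexity is not needed here. If the width is bounded below, any $\alpha$ is admissible, and the unconstrained rate $n^{-(\beta-1)/(2\beta)}$ is attained even if constraints are active at every state.

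\textit{Remark:} Consistency alone needs less than Assumption~\ref{A}d. Let $Q(s,\cdot)$ be $\Lambda(s)$-Lipschitz on a neighborhood of $\Safe(s)$ and differentiable at $\pi(s)$, with $\E_\rho[\Lambda|D|]<\infty$. Let the triangles be measurable in $s$, with $\delta>0$ almost everywhere, and use the stencil for $\beta=2$. The $j$th entry of $\nu[Q(s,\cdot)]$ is then a difference quotient, bounded by $\Lambda|v_j|$, that tends to $v_j^\top\nabla_aQ$ as $\kappa\to0$. The bias vanishes by dominated convergence. Moreover $\|\nu\|\le p/\kappa$, so $\hat g\to g$ in mean square if $\kappa\to0$ and $N\kappa^2\to\infty$.

\subsection{Convex and linear MPC}

The exponent $\alpha$ follows from the structure of the MPC scheme. Let $Z=\{(s,a):s\in X,\ a\in\Safe(s)\}$. For linear prediction models with convex constraints, $Z$ is convex. It is a polytope if the constraints are polytopic. The models and constraints may depend on $\theta$. We also consider the special case
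\begin{equation}\label{eq:qp}
\min_u\ \tfrac12u^\top Wu+(W_ss+W_\theta\theta+w_0)^\top u\quad\text{s.t.}\quad(s,u)\in\mathcal P,
\end{equation}
where $W\succ0$, the polytope $\mathcal P$ and the other data do not depend on $\theta$, and $X$ is the projection of $\mathcal P$. It covers, for instance, the tuning of references.

\begin{Proposition}\label{P:mpc}
Suppose that $\rho$ has a bounded density and that $D$ is bounded.
\begin{enumerate}[label=\alph*.]
\item If $Z$ is compact and convex with nonempty interior, and $\beta\ne3$, then
\begin{equation}\label{eq:mpc}
\mathcal R_n=O\Big(n^{-\min\left\{\frac{\beta-1}{2\beta},\ \frac13\right\}}\Big).
\end{equation}
For $\beta=3$, the same holds with an additional factor $(\log n)^{2/3}$.
\item If $Z$ is a polytope with nonempty interior, \eqref{eq:mpc} holds for all $\beta>1$.
\item For the scheme \eqref{eq:qp} and Lebesgue-almost every $\theta$, $\mathcal R_n=O(n^{-(\beta-1)/(2\beta)})$.
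\end{enumerate}
\end{Proposition}

\begin{IEEEproof}
We start with a volume estimate. Let $l\ge0$ be concave on a convex body $Y\subset\R^k$, with $l(y_0)=l_0>0$. For $0<t\le l_0$, concavity gives $l\ge t$ on $(t/l_0)y_0+(1-t/l_0)Y$. This subset of $Y$ has volume $(1-t/l_0)^k\vol Y$. Therefore, for all $t>0$,
\begin{equation}\label{eq:vol}
\vol\{l<t\}\le k\,(t/l_0)\vol Y .
\end{equation}
Let $G>0$ be a bound on $|D|$.

\emph{a.} Let $\iota(s)$ be the radius of the largest ball in $\Safe(s)$. Since $Z$ is convex with nonempty interior, $\iota$ is concave on the convex body $X$ and is not identically zero. Taking every $z_j$ to be the centre of such a ball shows that $\Safe(s)$ has width $\iota(s)/G$. By \eqref{eq:vol} and the bound on the density, Proposition~\ref{P:rate} applies with $\alpha=1$. Finally, $q=1$ exactly when $\beta=3$.

\emph{b.} Write $\Safe(s)=\{a:Ba\le c(s)\}$, where the matrix $B$ is fixed and has rows $B_i$. Hoffman's bound \cite{Hoffman} states that the distance from a point to a nonempty polyhedron $\{z:Bz\le c\}$ is at most its largest constraint violation times a constant depending only on $B$. For $0<t\le\iota(s)$, the centres of the balls of radius $t$ in $\Safe(s)$ form the nonempty polyhedron $\{z:B_iz\le c_i(s)-t|B_i|\ \forall i\}$. The point $\pi$ violates these constraints by at most $t\max_i|B_i|$, so some centre lies within $Ct$ of $\pi$. Thus $\Safe(s)$ has width $t/G$ at reach $(C+1)t$, and Proposition~\ref{P:stencil} gives
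\[
\psi_{\kappa^2}(s)\le C\big(t^{\beta-1}+\kappa^2/t^2\big),\qquad0<t\le\iota(s).
\]
Choose $t=\min\{\iota,\kappa^{2/(\beta+1)}\}$. Together with $\psi_{\kappa^2}\le G$, this yields
\[
\psi_{\kappa^2}\le C\big(\kappa^q+\min\{1,(\kappa/\iota)^2\}\big).
\]
By \eqref{eq:tail} with $k=2$ and $\alpha=1$, $\Psi(\kappa^2)=O(\kappa^{\min\{q,1\}})$. We conclude from \eqref{eq:upper} with $\kappa=N^{-1/(2+\min\{q,1\})}$.

\emph{c.} The solution of a strictly convex quadratic program of the form \eqref{eq:qp} is continuous and piecewise affine in $(s,\theta)$, with finitely many polyhedral pieces \cite{BMDP}. Let $\Theta$ be a box. Up to a null set, $X\times\Theta$ is the disjoint union of the interiors of finitely many polytopes $Y$ on which the policy is affine.

For $(s,\theta)$ interior to $Y$, let $l_j$ be the length of the chord of $Y$ through $(s,\theta)$ in the direction of $\theta_j$. The policy maps this chord onto a segment with endpoints $z_j\pm l_jv_j/2$, for some $z_j$. The segment contains $\pi_\theta(s)$. It lies in $\Safe(s)$, because this set does not depend on $\theta$. Hence $\Safe(s)$ has width $\delta=\min_jl_j/2$.

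The length $l_j$ is a concave function on the projection $Y_j$ of $Y$ along $\theta_j$. Fix $\alpha$ with $\max\{1,q\}<\alpha<2$. Integrating along the chords gives
\[
\int_Yl_j^{-\alpha}=\int_{Y_j}l_j^{-(\alpha-1)},
\]
which is finite by \eqref{eq:vol}, since $\alpha-1<1$. So $\delta^{-\alpha}$ is integrable on $X\times\Theta$. By Fubini's theorem, $\int_X\delta^{-\alpha}\,\mathrm ds<\infty$ for almost every $\theta\in\Theta$. For such $\theta$ and any $\rho$ with bounded density, Markov's inequality gives $\rho(\delta<t)\le At^\alpha$. Proposition~\ref{P:rate} then applies with $\alpha>q$. Countably many boxes cover $\R^p$.
\end{IEEEproof}

\section{Implementation and illustrative examples}\label{S:impl}

\subsection{Computation and tuning}\label{S:tune}

If $h$ is convex in $u$, the triangles are obtained from the convex programs
\begin{equation}\label{eq:impl}
\max_{\delta_j\le1,\ u^+,\ u^-}\ \delta_j\quad\text{s.t.}\quad h(s,u^\pm,\theta)\le0,\quad u_0^+-u_0^-=2\delta_jv_j ,
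\end{equation}
by setting $z_j=(u_0^++u_0^-)/2$ and $\delta=\min_j\delta_j$. They are linear programs for polytopic constraints, and they are solved at one state per episode. Only first-order sensitivities of the policy are needed. The rule \eqref{eq:stencil}--\eqref{eq:r} then attains the rates of Proposition~\ref{P:mpc}a and c, with a value of $\kappa$ that depends only on $N$ and $\beta$.

For general safe sets, the best $\lambda$ in \eqref{eq:upper} depends on $\rho$. It can be chosen from $N$ independent pilot states $s_i'\sim\rho$, collected without exploration. Put $\zeta=N^{-1/2}$, $\varepsilon=H\zeta$ and
\[
Y(\lambda)=\zeta+\frac1N\sum_{i=1}^N\psi_\lambda(s_i').
\]
By \eqref{eq:psi}, $Y$ is bounded, nondecreasing and concave on $(0,\infty)$, hence continuous. The equation $4\lambda Y(\lambda)=\varepsilon^2$ thus has a unique solution $\hat\lambda$.

\begin{Proposition}\label{P:tune}
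Let $G_2=(\E_\rho|D|^2)^{1/2}<\infty$. With $N$ new episodes and $\zeta$-optimal stencils for $\hat\lambda$,
\[
\big(\E|\hat g-g|^2\big)^{1/2}\le2(1+G_2)\big(2p\,\Omega(H/\sqrt N)+N^{-1/2}\big).
\]
\end{Proposition}

\begin{IEEEproof}
Let $\bar Y=\zeta+\Psi$, and let $\lambda_*$ solve $4\lambda\bar Y(\lambda)=\varepsilon^2$. Write $Y_*=Y(\lambda_*)$, $\bar Y_*=\bar Y(\lambda_*)$ and $x=\max\{\hat\lambda/\lambda_*,\lambda_*/\hat\lambda\}$. We have $\hat\lambda/\lambda_*=\bar Y_*/Y(\hat\lambda)$. Since $Y$ is nondecreasing and $Y_*,\bar Y_*\ge\zeta$,
\[
x\le\max\{\bar Y_*/Y_*,\ Y_*/\bar Y_*\}\le1+|Y_*-\bar Y_*|/\zeta .
\]
As $0\le\psi_\lambda\le|D|$, we have $\E(Y_*-\bar Y_*)^2\le G_2^2\zeta^2$, and so $(\E x^2)^{1/2}\le1+G_2$.

Definition \eqref{eq:psi} implies $\bar Y(t\lambda)\le t\bar Y(\lambda)$ for $t\ge1$. Given the pilot states, Proposition~\ref{P:error} therefore bounds the root mean square error by $\bar Y(\hat\lambda)+\varepsilon^2/(4\hat\lambda)\le2x\bar Y_*$. For every $\lambda$, one of $\bar Y(\lambda)$ and $\varepsilon^2/(4\lambda)$ is at least $\bar Y_*$. Proposition~\ref{P:dual} then gives $\bar Y_*\le\zeta+2p\,\Omega(\varepsilon)$. Averaging the squared error over the pilot states completes the proof.
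\end{IEEEproof}

By \eqref{eq:low} below, the term $N^{-1/2}$ is asymptotically negligible unless $D=0$ almost everywhere.

\subsection{Sharpness of the rates}

Let $\rho$ be uniform on $X=[0,1]$, and consider the scalar policies
\begin{align}
\pi_\theta(s)&=\arg\min_u\ (u+1)^2\quad\text{s.t.}\quad\theta\le u\le\theta+s^{1/\alpha},\label{eq:ex1}\\
\pi_\theta(s)&=\arg\min_u\ (u-\theta)^2\quad\text{s.t.}\quad|u|\le s/2 .\label{eq:ex2}
\end{align}

\begin{Proposition}\label{P:sharp}
Let $n\ge2H$. For all safe sets and all $\rho$,
\begin{equation}\label{eq:low}
\mathcal R_n\ge\tfrac1{56}\,n^{-\frac{\beta-1}{2\beta}}\max_j\E_\rho|v_j| .
\end{equation}
For \eqref{eq:ex1} and every $\theta>-1$, $\mathcal R_n\ge n^{-\alpha/(\alpha+2)}/28$. For \eqref{eq:ex2} and $\theta=0$, $\mathcal R_n\ge n^{-1/3}/28$.
\end{Proposition}

\begin{IEEEproof}
By Proposition~\ref{P:main}, it suffices to bound $\Omega(\varepsilon)$ from below at $\varepsilon=n^{-1/2}\le1$. Let $r=\varepsilon^{1/\beta}$ and $d=v_j/|v_j|$, with $d=0$ if $v_j=0$. Up to an additive constant, take
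\[
f_s(a)=\tfrac12r^\beta\sin\big(d^\top(a-\pi)/r\big).
\]
Its derivatives of order $1\le k\le m$ are bounded by $r^{\beta-k}/2\le1$. The increments of $\nabla^mf_s$ are bounded by $\tfrac12r^{\beta-m}\min\{2,|a-a'|/r\}\le|a-a'|^{\beta-m}$. Thus $f_s\in\F$. Moreover $\osc_sf_s\le\varepsilon$ and $v_j^\top\nabla f_s(\pi)=r^{\beta-1}|v_j|/2$, which proves \eqref{eq:low}.

In \eqref{eq:ex1}, $\pi=\theta$ and $D=1$. Let $x=\varepsilon^{2\alpha/(\alpha+2)}$. Take $f_s(a)=a$ for $s\le x$, and $f_s=0$ otherwise. Then $\E_\rho[(\osc_sf_s)^2]\le x^{1+2/\alpha}=\varepsilon^2$, so $\Omega(\varepsilon)\ge x$. In \eqref{eq:ex2} with $\theta=0$, the safe set has length $s$ and $D=1$ for $s>0$. The same argument applies with $\alpha=1$.
\end{IEEEproof}

Example \eqref{eq:ex1} has width $s^{1/\alpha}/2$, so both exponents in \eqref{eq:rate} are optimal. For $\alpha=1$ it is a quadratic program with polytopic constraints. Its minimax error is then exactly of the order given in \eqref{eq:mpc}, for every $\beta>1$ and every $\theta>-1$.

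This gives a quantitative form to the distinction made in \cite{GZ} between parametrized costs and parametrized constraints. Under a constraint qualification, the gradient is identifiable in both cases. With parametrized constraints, the cap $n^{-1/3}$ can hold on an open set of parameters. In the scheme \eqref{eq:qp}, it can slow the estimation only on a null set of parameters, and \eqref{eq:ex2} shows that this set can be nonempty.

\subsection{Limitation of affine critics}

The critics of \cite{Silver,GZ,KEG} are affine in the input. We show that no tuning of their corrections or of their exploration law recovers the optimal rate. Consider a single state with $\Safe=[0,1]$, $\pi=0$ and $D=1$, that is, \eqref{eq:ex1} at $s=1$ and $\theta=0$. Let the exploratory inputs $a_1,\dots,a_N$ of $N$ episodes be drawn in advance from any law on $[0,1]^N$, and let
\begin{equation}\label{eq:affine}
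\hat g=\frac1N\sum_{i=1}^N\varphi(a_i)\,y_i,
\end{equation}
where $\varphi$ is affine, with coefficients that may depend on $a_1,\dots,a_N$. The slope of a critic $wM(a-c)$ fitted to the $y_i$ by least squares has this form, with or without a jointly fitted constant baseline.

\begin{Proposition}\label{P:affine}
For every $\beta>1$ there is $c_\beta>0$ such that every estimate \eqref{eq:affine} has a worst-case root mean square error of at least $c_\beta N^{-1/4}$ over $\mathcal M$.
\end{Proposition}

\begin{IEEEproof}
Using a smooth cutoff, choose $k\in(0,1]$, depending only on $\beta$, such that $ka$ and $ka^2$ agree near $[0,1]$ with elements of $\F$. Consider four MDPs with costs in $\{-1,1\}$ and mean costs $(1-\gamma)k$, $ka$, $ka^2$ and $0$ on $[0,1]$. Their action-value functions are $k$, $ka$, $ka^2$ and $0$, and their gradients are $0,k,0,0$. The inputs have the same law in all four, and we condition on them. Let $\langle\cdot\rangle$ denote the average over $a_1,\dots,a_N$. Write the sum of the four conditional mean square errors as $k^2\varepsilon^2$, with $\varepsilon\ge0$. The biases in the first three MDPs and the variance in the fourth give
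\[
|\langle\varphi\rangle|\le\varepsilon,\qquad|\langle\varphi a\rangle-1|\le\varepsilon,\qquad|\langle\varphi a^2\rangle|\le\varepsilon,\qquad\langle\varphi^2\rangle\le N\varepsilon^2 .
\]
We claim that $\varepsilon^2\ge1/(8\sqrt N)$. We may assume $\varepsilon<1/2$, so that $\langle\varphi a\rangle>1/2$.

If $\varphi$ has a constant sign on $[0,1]$, then $\langle\varphi a\rangle\le|\langle\varphi\rangle|<1/2$, a contradiction. So $\varphi$ changes sign at some $z\in(0,1)$. If $\varphi$ is decreasing, then $(a-z)\varphi\le0$ and $\langle\varphi a\rangle\le z\langle\varphi\rangle<1/2$, again a contradiction. Hence $\varphi$ is increasing and $a(a-z)\varphi\ge0$. This gives $z/2\le z\langle\varphi a\rangle\le\langle\varphi a^2\rangle\le\varepsilon$. Since $\varphi$ is negative only for $a<z\le2\varepsilon$,
\[
\langle|\varphi|a^2\rangle\le\langle\varphi a^2\rangle+2z^2\langle|\varphi|\rangle\le\varepsilon+8\varepsilon^2\langle|\varphi|\rangle .
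\]
Put $x=\varepsilon\langle|\varphi|\rangle$. By the Cauchy--Schwarz inequality,
\[
\tfrac14\le\langle\varphi a\rangle^2\le\langle|\varphi|\rangle\,\langle|\varphi|a^2\rangle\le x+8x^2,
\]
so $x\ge1/8$. On the other hand, $x\le\varepsilon\langle\varphi^2\rangle^{1/2}\le\varepsilon^2\sqrt N$, which proves the claim. Averaging over the inputs, one of the four MDPs has a mean square error of at least $k^2/(32\sqrt N)$.
\end{IEEEproof}

This example has width $1/2$, so the stencil \eqref{eq:stencil} achieves $N^{-(\beta-1)/(2\beta)}$. That is strictly faster for every $\beta>2$. The comparison concerns the gradient of the original policy. Relaxing the policy as in \cite{GZ}, or tightening it as in \cite{KEG}, changes the gradient being estimated.

\section{Conclusion}

We have characterized the best accuracy with which safe exploration can deliver the deterministic policy gradient. For arbitrary compact safe sets, it is given by the safe modulus and is attained by a compatible critic with finitely supported exploration. The gradient of an MPC policy is identifiable under a constraint qualification, whether or not its constraints are parametrized. For linear MPC the worst-case rate is $n^{-\min\{(\beta-1)/(2\beta),1/3\}}$.

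The results concern the gradient at a fixed parameter, with known smoothness $\beta$ and with resets. We have not optimized the factor $pH^{3/2}$ between the two bounds, nor decided whether the logarithm at $\beta=3$ is needed for curved convex constraints. The lower bounds allow $Q$ to vary arbitrarily with the state. Smoothness in the state would let well-explored states inform poorly explored ones, and its effect on the rates remains to be determined.

\end{document}
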